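# Distribution-Free Convergence of Training Transformers for Next-token Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for training softmax transformers usually rely on a special data distribution, a frozen output layer, or very large width. This paper gives a guarantee for one-layer transformers that needs none of these. Suppose that next tokens are sampled from an arbitrary single-head transformer with $K$ tokens, attention scores in $[-R,R]$ and logits in $[-B,B]$. We show that projected stochastic gradient descent, started at zero and run simultaneously on both layers of a transformer with a gated feed-forward layer, reaches excess cross-entropy $\epsilon$ in $O(K^3B^3e^{10R}\epsilon^{-5/2})$ steps. The input sentences may have any length and may be chosen adversarially. Without the gate, joint training can fail, but it converges once the first position of the sentence covers the vocabulary and receives enough weight. We then prove that exponential dependence on $R$ is necessary: for $R$ between $18\log K$ and $(\log K)^{1+c}$, the statistical query complexity of the problem is $e^{\Theta(R)}$. In that model, gradient descent is therefore efficient in exactly the regime $R=O(\log K)$ in which any algorithm is. Finally, we show that accuracy on sentences of length at most three implies accuracy on all sentences of every length.

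## 1 Introduction

Large language models are transformers (Vaswani et al., 2017) trained by gradient methods for next-token prediction (NTP). The success of this procedure is not well understood even for one layer. Attention must learn which tokens to read while the feed-forward layer is still learning what those tokens predict, and the resulting loss is not convex.

Huang, Liang and Yang (2024) obtained finite-time rates for a one-layer transformer in NTP. In their setting the next token is deterministic. For each query, the relevant tokens split into an optimal and a non-optimal group, and no non-optimal token outnumbers the optimal ones in a sentence. The two layers are trained one after the other. Text sampled from a general one-layer transformer has none of this structure, which leaves a basic question open:

> *Can gradient descent learn everything that a one-layer transformer can generate, and how long must it take?*

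A second question concerns inputs outside the training distribution:

> *When is the trained model accurate on every sentence, including much longer ones?*

Our contributions are as follows.

- We prove global convergence of joint training with no assumption on the input sentences (Theorem 1). The model has one attention head and a feed-forward layer gated by the last token. The number of steps is linear in the number of parameters and independent of the sentence length. The bound also tolerates misspecification.

- We treat the ungated architecture of Huang et al. Plain joint training fails for it on a two-token language (Proposition 1). With examples for each one-token sentence, which Huang et al. also use, reweighted joint training learns every ungated teacher (Theorem 2).

- We prove an unconditional $e^{\Omega(R)}$ lower bound for statistical query algorithms (Theorem 3). It holds even if the input distribution and the feed-forward layer are known. It matches our upper bound up to the constant in the exponent.

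- We show that the error on any sentence, of any length, is controlled by the error on sentences of length at most three (Theorem 4).

## 2 Related Work

For NTP, Tian et al. (2023) analyzed one-layer training dynamics under a structured data model. Li et al. (2024) and Ildiz et al. (2024) allowed general inputs and random next tokens. They fixed the output layer so that the next token is copied from the context with its attention probability, which makes the loss convex. Huang et al. (2024) included a trained feed-forward layer and an output softmax. Wu et al. (2026) extended that analysis to Muon and Adam and to general separable orders. They kept the deterministic labels, the counting condition and the two stages. These last two works also identify max-margin limits, which we do not study.

Other results on trained attention use specific input distributions. Tarzanagh et al. (2023) related attention to max-margin token selection, and Vasudeva et al. (2024) proved joint convergence for a Gaussian model. Goel et al. (2026) analyzed preconditioned training on linear regression. Zhang et al. (2026) learned a class of teachers with position-only attention and Gaussian inputs. Varre et al. (2026) showed that joint training polarizes attention in a stylized model. Deora et al. (2023) and Petit et al. (2026) considered many heads. Using algorithms other than gradient descent, Chen and Li (2024) learned multi-head attention from uniform Boolean inputs, and Bhattamishra et al. (2026) learned one head from exact value queries. To our knowledge, no earlier work gives a distribution-free guarantee for learning both layers from sampled next tokens.

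Our upper bounds build on the relation between gradient descent in logarithmic coordinates and mirror descent with the log barrier (Amid and Warmuth, 2020; Ghai et al., 2022). The weights in our regret bound resemble the mismatch coefficients of policy gradient methods (Agarwal et al., 2021). The loss here is not convex in either coordinate system, and the main new ingredient is a potential that couples the two layers.

Our lower bound uses the statistical query (SQ) model of Kearns (1998) and the standard correlation argument (Blum et al., 1994; Szörényi, 2009). Its cancellation step draws on weight lower bounds for perceptrons and their duals (Beigel, 1994; Podolskii, 2008; Špalek, 2008; Thaler, 2016). Its hiding step combines secret sharing (Shamir, 1979), instance hiding (Beaver and Feigenbaum, 1990) and pairwise consistency checks (Ishai et al., 2007).

## 3 Problem Setup

**Notations.** We write $\phi$ for the softmax function and $\|\cdot\|$ for the Euclidean or Frobenius norm. For a vector $u$, let $\|u\|_\circ=\min_{c\in\mathbb R}\|u-c\mathbf 1\|$. The map $\mathrm{clip}_C$ projects each entry onto $[-C,C]$.

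**Next-token prediction.** The vocabulary $\mathcal V$ has $K\ge2$ tokens. As in Huang et al. (2024), the trained model uses orthonormal embeddings, so we identify $\mathcal V$ with the standard basis of $\mathbb R^K$. A sentence $X=[x_1,\dots,x_L]$ has query $q=x_L$. A *language* assigns a next-token distribution $P(\cdot\mid X)$ to each sentence.

At step $t$ the learner receives a sentence $X_t$, which may depend arbitrarily on the past. It also receives a token $y_t$ whose law, given $X_t$ and the past, is $P(\cdot\mid X_t)$. This covers independent samples, sampling from a finite dataset, and the successive prefixes of one long text.

**Decoder-only transformer.** The attention layer outputs $h=X\phi(X^\top W_{\rm kq}q)$. The *ungated* model, studied by Huang et al., predicts $\phi(W_{\rm ov}h)$. The *gated* model predicts $\phi(W_{\rm ov}(q\otimes h))$. It is obtained by merging the three matrices of a bilinear layer $W_{\rm o}(W_{\rm g}q\odot W_{\rm v}h)$. Query-dependent output gates of this kind are used in practice (Hua et al., 2022; Qiu et al., 2025).

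**Reparameterization.** Put $a_{q,x}=x^\top W_{\rm kq}q$ and $v_{q,x}=W_{\rm ov}(q\otimes x)\in\mathbb R^K$. These are the entries and columns of the two matrices. In the ungated model $v_{q,x}=v_x=W_{\rm ov}x$. If $x$ occurs $c_x$ times in $X$, the model $\theta=(a,v)$ computes

$$
Z=\sum_x c_xe^{a_{q,x}},\qquad p_x=\frac{c_xe^{a_{q,x}}}{Z},\qquad z_\theta(X)=\sum_xp_xv_{q,x},\qquad \mathrm T_\theta(X)=\phi(z_\theta(X)).
$$

**Cross-entropy loss.** The loss on one example is $\ell(\theta;X,y)=-\log y^\top\mathrm T_\theta(X)$. Its expectation exceeds the entropy of the next token by

$$
\mathcal E(\theta;X)=\mathrm{KL}\big(P(\cdot\mid X)\,\|\,\mathrm T_\theta(X)\big).
$$

For a distribution $\mathcal D$ on sentences, write $\mathcal E_{\mathcal D}(\theta)=\mathbb E_{X\sim\mathcal D}\,\mathcal E(\theta;X)$.

## 4 Realizable Languages and a Single-Stage Algorithm

### 4.1 Realizable Languages

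Throughout, $R\ge0$, $B\ge1$ and $\Gamma=e^{2R+2}$.

**Definition 1.** Let $\Theta(R,B)$ be the set of parameters with $|a_{q,x}|\le R$ and $\|v_{q,x}\|_\infty\le B$ for all $q,x$. A language is *realizable* if it equals $\mathrm T_{\theta^*}$ for some $\theta^*\in\Theta(R,B)$, called the *teacher*.

A teacher may be gated or ungated. It may use arbitrary embeddings in any dimension, since only its scores and logits matter. A score gap of order $\log L$ already singles out one token among $L$, so logarithmic $R$ allows sharply peaked attention. Our bounds also apply to approximately realizable languages, such as the following.

**Example 1 (Ordered data).** Fix a map $\mathrm n:\mathcal V\to\mathcal V$ and rank functions $\mathrm{rk}_q:\mathcal V\to\{0,\dots,k\}$. Training sentences have length at most $L_{\max}$, where $L_{\max}\ge2$, and include all one-token sentences. Each contains a token $x^\circ$ such that the next token is $\mathrm n(x^\circ)$. Under $\mathrm{rk}_q$, this token outranks every $x$ in the sentence with $\mathrm n(x)\ne\mathrm n(x^\circ)$. The datasets of Huang et al. have $k=1$. Larger $k$ allows what they call confused tokens.

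Even for $k=1$, the most direct form of joint training can fail.

**Proposition 1.** *Let the dataset consist of all prefix and next-token pairs of the strings $122222$ and $211111$, with equal weights. The ungated model has infimum loss $0$. Gradient flow on both layers from zero has loss at least $(\log2)/5$ at all times.*

The cause is that all queries share the same values. We give two remedies: the gate, and extra weight on the first position.

### 4.2 Training Algorithm

**Algorithm 1 (Joint projected SGD).** Set $\theta^{(0)}=0$. For $t=0,\dots,T-1$, evaluate all gradients at $\theta^{(t)}$ and update

$$
a\leftarrow\mathrm{clip}_{R+1}\big(a-\eta\nabla_a\ell(X_t,y_t)\big),
$$

$$
v\leftarrow\begin{cases}\mathrm{clip}_B\big(v-\eta_0\nabla_v\ell(X_t,y_t)\big)&\text{(gated)},\\[2pt] \mathrm{clip}_B\big(v-\eta_0\nabla_v\ell([x'_t],y'_t)-\eta\nabla_v\ell(X_t,y_t)\big)&\text{(ungated)}.\end{cases}
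$$

In the ungated case, $([x'_t],y'_t)$ is a one-token example, such as the start of the current text. Its attention gradient is zero. That case is therefore projected SGD with a single learning rate on a loss that weights the first position more heavily.

## 5 Training Dynamics of the Transformer

For a comparator $\theta^*\in\Theta(R,B)$, define

$$
\bar{\mathcal E}_T=\frac1T\sum_{t<T}\mathbb E\,\mathcal E(\theta^{(t)};X_t),\qquad \mathrm{OPT}=\frac1T\sum_{t<T}\mathbb E\,\mathcal E(\theta^*;X_t).
$$

If $\theta^*$ is the teacher, then $\mathrm{OPT}=0$.

### 5.1 Convergence of the Gated Transformer

**Theorem 1.** *Let $T\ge6K^3B^3$ and $u=(K^3B^3/T)^{2/5}$. Run Algorithm 1 on the gated model with $\eta_0=u$ and $\eta=u^{3/2}/(2KB^3)$. For every language, every process generating the sentences, and every $\theta^*\in\Theta(R,B)$,*

$$
\bar{\mathcal E}_T\le e^{4R+4}\left(2\,\mathrm{OPT}+11\Big(\frac{K^3B^3}{T}\Big)^{2/5}\right).
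$$

*Suppose instead that the sentences are independent with law $\mathcal D$, and that each step uses the population gradient with error at most $\tau$ in each entry. Then the same bound holds with $3BK^3\tau$ added inside the parentheses.*

Every realizable language is thus learned to excess loss $\epsilon\le1$ in $O(K^3B^3e^{10R}\epsilon^{-5/2})$ steps. No margin, coverage or identifiability condition is needed.

### 5.2 Convergence of the Ungated Transformer

**Assumption 1.** Given the past, $x'_t$ equals each token with probability at least $\pi>0$. Given the past and $x'_t$, the token $y'_t$ has law $P(\cdot\mid[x'_t])$.

This is a stochastic version of the collocation that Huang et al. give to their algorithm. The sentences $X_t$ remain arbitrary.

**Theorem 2.** *Let Assumption 1 hold. Let $\theta^*\in\Theta(R,B)$ be ungated, and suppose that each $v_x^*$ minimizes $\mathrm{KL}(P(\cdot\mid[x])\,\|\,\phi(v))$ over $\|v\|_\infty\le B$. Put $m=\pi e^{-2B}/K$, let $T\ge(KB/m)^2$, and put $u=(K^2B^2/(m^2T))^{2/5}$. Then Algorithm 1 on the ungated model, with $\eta_0=mu$ and $\eta=m^2u^{3/2}$, satisfies*

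$$
\bar{\mathcal E}_T\le e^{4R+4}\,(2\,\mathrm{OPT}+13u).
$$

The condition on $v^*$ is automatic when $\theta^*$ is the teacher. It can also be met for ordered data.

**Corollary 1.** *For the data of Example 1 under Assumption 1, the ungated model with suitable $R$ and $B$ reaches $\bar{\mathcal E}_T\le\epsilon$ in $\mathrm{poly}(K,L_{\max}^k,1/\pi,1/\epsilon)$ steps.*

This removes the two stages, the exclusion of confused tokens, and the counting condition of Huang et al. On the datasets that they cover, their normalized updates have a better, logarithmic dependence on $1/\epsilon$.

### 5.3 A Matching Lower Bound

An SQ algorithm of tolerance $\tau$ chooses functions $\psi(X,y)\in[-1,1]$ adaptively and receives each $\mathbb E\psi(X,y)$ up to error $\tau$. It may output any next-token predictor. The model includes training any architecture with bounded, approximately computed population gradients. It does not cover algorithms that exploit individual samples exactly.

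**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for all large even $K$ and all $R$ with $18\log K\le R\le(\log K)^{1+c}$. There are a distribution $\mathcal D$ on sentences of length at most $K$ and a finite family of ungated teachers in $\Theta(R,1)$, all with the same $W_{\rm ov}$, with this property. For a uniformly random teacher and a suitable oracle of tolerance $e^{-R/15}$, every SQ algorithm making at most $e^{R/15}$ queries has excess loss above $K^{-1/10}$ on $\mathcal D$ with probability at least $1-4e^{-R/20}$.*

In the same range, the second part of Theorem 1 reaches this loss with $e^{O(R)}$ queries of tolerance $e^{-O(R)}$, by averaging the predictions of the iterates. The SQ complexity is therefore $e^{\Theta(R)}$. The classes $\Theta(R,1)$ are nested. Hence learning to inverse-polynomial accuracy is polynomial in $K$ when $R=O(\log K)$, and superpolynomial whenever $R/\log K\to\infty$.

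### 5.4 Proof Sketch of Theorems 1 and 3

Theorem 1 rests on the following potential, with $\kappa=\eta/\eta_0$:

$$
\Psi(\theta)=\sum_{q,x}\big(e^{\,b_{q,x}-a_{q,x}}+a_{q,x}\big),\qquad b_{q,x}=a^*_{q,x}+\frac\kappa2\|v_{q,x}-v^*_{q,x}\|^2. \tag{1}
$$

**Step 1 (Lemma 3).** Clipping never increases $\Psi$.

**Step 2 (Lemma 4).** In each exponent of (1), the current values cancel between the updates of the two layers. The exponential factors then convert the current attention into the attention given by the scores $b$. To first order, $\Psi$ changes by a positive multiple of the derivative of the loss along $\tilde z-z$. Here $z$ is the current output and $\tilde z$ is the output of the model $(b,v^*)$.

**Step 3.** For small $\kappa$, $\tilde z$ is close to the comparator's output. Since the loss is convex in the logits, $\Psi$ decreases in proportion to the excess loss, up to small errors.

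For Theorem 3, we construct an attention function and integer weights on its inputs whose product has exponentially small low-order marginals (Lemma 5). We realize the weights by pairwise constraints on independent variables (Lemma 6), which attention can enforce. Hiding those variables among many copies gives $e^{\Omega(R)}$ nearly orthogonal teachers.

## 6 Generalization Ability

Suppose the examples are independent and the sentences have law $\mathcal D$. A uniformly random iterate $\hat\theta$ then satisfies $\mathbb E\,\mathcal E_{\mathcal D}(\hat\theta)=\bar{\mathcal E}_T$, so Theorems 1 and 2 bound the test loss. The next result extends this to every input.

**Theorem 4.** *Let the language be realizable, and let $\mathcal D$ give probability at least $\pi_3>0$ to each sentence of length at most three. Every $\theta\in\Theta(R+1,B)$ satisfies*

$$
\sup_X\mathcal E(\theta;X)\le\frac{162\,K\,e^{2B+8R+8}}{\pi_3}\,\mathcal E_{\mathcal D}(\theta),
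$$

*where the supremum is over all sentences of all lengths.*

Thus $\mathrm{poly}(K,e^R,e^B,1/\pi_3,1/\epsilon)$ steps of gated training give expected worst-case error $\epsilon$. Related identifiability and length generalization results appear in Ildiz et al. (2024) and Ahuja and Mansouri (2024). Theorem 4 is quantitative and does not require the teacher's parameters to be identifiable.

## 7 Conclusion

Joint projected gradient training learns every language generated by a one-layer, single-head transformer, on arbitrary inputs. Its cost is exponential in the range of the attention scores, and this is unavoidable for SQ algorithms. The analysis uses orthonormal embeddings, merged weight matrices and known bounds $R$ and $B$. The best constant in the exponent and the best rate in $T$ remain open.

## A Expression of Gradients

Fix an example $(X,y)$ with query $q$. Let $z=z_\theta(X)$ and $r=\phi(z)-y$. Then

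$$
\nabla_{v_{q,x}}\ell=p_xr,\qquad \partial_{a_{q,x}}\ell=p_x\langle r,v_{q,x}-z\rangle. \tag{2}
$$

Derivatives for other queries vanish. In the ungated model the first formula gives $\nabla_{v_x}\ell$. We will use

$$
\langle r,\mathbf 1\rangle=0,\qquad\|r\|_1\le2,\qquad\|r\|^2\le2,\qquad\sum_x\partial_{a_{q,x}}\ell=0. \tag{3}
$$

## B Proof of Proposition 1

Swapping the two tokens preserves the loss and the initial point, so the flow stays symmetric. Let $\lambda=[v_1]_1-[v_1]_2$ and $\alpha=a_{2,1}-a_{2,2}$. On symmetric parameters the loss is

$$
\mathcal L=\frac15\sum_{k=0}^4\log\big(1+e^{-\lambda m_k(\alpha)}\big),\qquad m_k(\alpha)=\frac{k-e^\alpha}{k+e^\alpha}.
$$

The flow is $\dot\lambda=-\partial_\lambda\mathcal L$, $\dot\alpha=-\partial_\alpha\mathcal L$. Taking $\alpha=\log5$ and $\lambda\to-\infty$ gives $\mathcal L\to0$.

Each $m_k$ is nonincreasing, so $\dot\alpha\le0$ whenever $\lambda\ge0$. If $\lambda=0$ and $\alpha\le0$, then

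$$
\dot\lambda=\frac1{10}\sum_km_k(\alpha)\ge\frac1{10}\Big(-1+0+\frac13+\frac12+\frac35\Big)>0.
$$

Thus $\lambda$ becomes positive at once and cannot return to zero. Since $m_0=-1$, the term $k=0$ is always at least $(\log2)/5$. ∎

## C Proof of Theorem 1 and Theorem 2

### C.1 Supporting Lemmas

For a distribution $P$ on $\mathcal V$, let $\ell_P(z)=\mathrm{KL}(P\,\|\,\phi(z))$. This function is convex. Its gradient is $\phi(z)-P$, and its Hessian is the quadratic form $\delta\mapsto\mathrm{Var}_{\phi(z)}(\delta)$.

**Lemma 1.** *(a) For all $z,\delta$, we have $\ell_P(z+\delta)\le2\ell_P(z)+\min(\|\delta\|_\infty,\|\delta\|_\circ)^2$.*

*(b) If $\|z\|_\infty\le B$, then $\mathrm{Var}_{\phi(z)}(\delta)\ge e^{-2B}\|\delta\|_\circ^2/K$.*

*Proof.* Taylor's theorem and Pinsker's inequality give

$$
\ell_P(z+\delta)\le\ell_P(z)+\sqrt{2\ell_P(z)}\,\|\delta\|_\infty+\tfrac12\|\delta\|_\infty^2\le2\ell_P(z)+\|\delta\|_\infty^2.
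$$

Centering $\delta$ leaves the left side unchanged, and the centered vector has sup norm at most $\|\delta\|_\circ$. This proves (a). Part (b) holds because each entry of $\phi(z)$ is at least $e^{-2B}/K$. ∎

**Lemma 2 (Change of attention).** *Let $a$ and $b$ have entries in $[-R-1,R+1]$. Fix a sentence with query $q$, and let $p$ and $\tilde p$ be its attention weights under $a$ and $b$. Put $\rho_x=e^{b_{q,x}-a_{q,x}}$ and $\omega=\sum_xp_x\rho_x$. Then $p_x\rho_x=\omega\tilde p_x$ and $\Gamma^{-1}\le\omega\le\Gamma$.*

*Proof.* The product $p_x\rho_x$ is proportional to $c_xe^{b_{q,x}}$, and each $\rho_x$ lies in $[\Gamma^{-1},\Gamma]$. ∎

### C.2 Step 1

Use the parameters of Theorem 1. Then $u\le1/2$ and $\kappa=\sqrt u/(2KB^3)$. Whenever $\|v_{q,x}\|_\infty\le B$,

$$
0\le b_{q,x}-a^*_{q,x}\le2\kappa KB^2=\sqrt u/B\le1. \tag{4}
$$

**Lemma 3.** *The function $\Psi$ is convex, and clipping to $\Theta(R+1,B)$ does not increase it. Moreover, $\Psi(0)-\inf\Psi\le K^2\Gamma$.*

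*Proof.* Each summand is a linear function plus the exponential of a convex function.

Clipping $v$ does not increase its distance to $v^*$ in any coordinate, so no $b_{q,x}$ increases. After this, (4) gives $|b_{q,x}|\le R+1$. The convex function $a\mapsto e^{b-a}+a$ is minimized at $a=b$. Clipping $a$ to $[-R-1,R+1]$ therefore does not increase it.

Finally, each summand is at most $e^{R+1}$ at $\theta=0$, and is always at least $1+b_{q,x}\ge1-R$. The difference is at most $\Gamma$. ∎

### C.3 Step 2

**Lemma 4.** *Let $\theta\in\Theta(R+1,B)$, and let $\theta^+$ be the result of one gated step on $(X,y)$ before clipping. Define $b$ by (1) and $\omega,\tilde p$ by Lemma 2. Let $\tilde z=\sum_x\tilde p_xv^*_{q,x}$. Then*

$$
\Psi(\theta^+)-\Psi(\theta)\le\eta\omega\big(\langle r,\tilde z-z\rangle+8u\big),\qquad\|\tilde z-z_{\theta^*}(X)\|_\infty\le\sqrt u.
$$

*Proof.* Only the terms with query $q$ change, so we omit $q$ from subscripts. By (3), the linear part of $\Psi$ is unchanged. By (2) and $\kappa\eta_0=\eta$, the exponent $b_x-a_x$ increases by

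$$
\begin{aligned}
\xi_x&=\eta p_x\langle r,v_x-z\rangle-\eta p_x\langle r,v_x-v_x^*\rangle+\tfrac12\eta\eta_0p_x^2\|r\|^2\\
&=\eta p_x\langle r,v_x^*-z\rangle+\tfrac12\eta\eta_0p_x^2\|r\|^2.
\end{aligned}
$$

In particular, $|\xi_x|\le5B\eta p_x\le1$. Using $e^\xi-1\le\xi+\xi^2$ on $[-1,1]$, together with $p_x^2\le p_x$ and Lemma 2, we get

$$
\Psi(\theta^+)-\Psi(\theta)=\sum_x\rho_x(e^{\xi_x}-1)\le\eta\omega\big(\langle r,\tilde z-z\rangle+\eta_0+25B^2\eta\big).
$$

Since $\eta_0=u$ and $25B^2\eta\le7u$, the first claim follows.

For the second claim, move the scores linearly from $a^*$ to $b$, with the values fixed at $v^*$. The derivative of output coordinate $i$ is the covariance of $[v_x^*]_i$ and $b_x-a_x^*$ under the attention weights. By (4), its absolute value is at most $B\cdot\sqrt u/B=\sqrt u$. ∎

### C.4 Proof of Theorem 1

Condition on the past and on $X_t$. This fixes $\omega$, $z$ and $\tilde z$. With $P=P(\cdot\mid X_t)$, the mean of $r$ is $\nabla\ell_P(z)$. Convexity, Lemma 1(a) and Lemma 4 give

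$$
\mathbb E\langle r,\tilde z-z\rangle\le\ell_P(\tilde z)-\ell_P(z)\le2\mathcal E(\theta^*;X_t)+u-\mathcal E(\theta^{(t)};X_t).
$$

Apply Lemmas 3 and 4. Use $\omega\le\Gamma$ on the nonnegative terms and $\omega\ge\Gamma^{-1}$ on the last term. Taking full expectations,

$$
\mathbb E\big[\Psi(\theta^{(t+1)})-\Psi(\theta^{(t)})\big]\le\eta\Gamma\big(2\,\mathbb E\mathcal E(\theta^*;X_t)+9u\big)-\frac\eta\Gamma\,\mathbb E\mathcal E(\theta^{(t)};X_t). \tag{5}
$$

Summing over $t$ and using Lemma 3 yields

$$
\bar{\mathcal E}_T\le\Gamma^2\Big(2\,\mathrm{OPT}+9u+\frac{K^2}{\eta T}\Big).
$$

The last term equals $2u$, which proves the first statement.

An unclipped step with the population gradient leads to the average of the points $\theta^+$ over $(X,y)$. Since $\Psi$ is convex, (5) still holds for exact population steps.

Gradient errors of size $\tau$ move each clipped score by at most $\eta\tau$, and each clipped value entry by at most $\eta_0\tau$. On $\Theta(R+1,B)$, the corresponding partial derivatives of $\Psi$ are bounded by $\Gamma$ and $2B\kappa\Gamma$. The right side of (5) therefore grows by at most

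$$
\eta\tau\Gamma(K^2+2BK^3)\le3\eta\tau\Gamma BK^3.
$$

Summing as before proves the second statement. ∎

### C.5 Proof of Theorem 2

Here $u\le1$. Let $\gamma=\eta/\eta_0=m\sqrt u\le1$ and $\Delta_t^2=\sum_x\|v_x^{(t)}-v_x^*\|_\circ^2$.

*Values.* Write $\ell_x=\ell_{P(\cdot\mid[x])}$. Optimality of $v_x^*$ gives $\langle\nabla\ell_x(v_x^*),v_x-v_x^*\rangle\ge0$ for $\|v_x\|_\infty\le B$. Lemma 1(b) then gives

$$
\langle\nabla\ell_x(v_x),v_x-v_x^*\rangle\ge e^{-2B}\|v_x-v_x^*\|_\circ^2/K.
$$

By Assumption 1, the one-token gradient thus has expected inner product at least $m\Delta_t^2$ with $v^{(t)}-v^*$. By (2) and (3), the corresponding inner product for $(X_t,y_t)$ has absolute value at most $\sqrt2\Delta_t$. Both gradients have norm at most $\sqrt2$. Since clipping is a projection, conditionally on the past,

$$
\begin{aligned}
\mathbb E\|v^{(t+1)}-v^*\|^2-\|v^{(t)}-v^*\|^2&\le-2\eta_0m\Delta_t^2+2\sqrt2\,\eta_0\gamma\Delta_t+8\eta_0^2\\
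&\le-\eta_0m\Delta_t^2+2\eta_0\gamma^2/m+8\eta_0^2.
\end{aligned}
$$

Summing and using $\|v^*\|^2\le K^2B^2$ gives

$$
\frac1T\sum_{t<T}\mathbb E\Delta_t^2\le\frac{K^2B^2}{\eta_0mT}+\frac{2\gamma^2}{m^2}+\frac{8\eta_0}m=u^{3/2}+10u\le11u. \tag{6}
$$

*Attention.* Use (1) with $\kappa=0$, so that $b=a^*$. Lemma 3 holds with the same proof. The exponent increments are now $\xi_x=\eta p_x\langle r,v_x-z\rangle$. Since $4Bm\le1$, we have $|\xi_x|\le4B\eta p_x\le1$ and $16B^2\eta\le u$. The expansion in Lemma 4 gives

$$
\Psi(\theta^{(t+1)})-\Psi(\theta^{(t)})\le\eta\omega\big(\langle r,\tilde z-z\rangle+u\big),\qquad\tilde z=\sum_x\tilde p_xv_x^{(t)},
$$

where $\tilde p$ is the attention under $a^*$. Moreover, $\|\tilde z-z_{\theta^*}(X_t)\|_\circ\le\Delta_t$. By Lemma 1(a), inequality (5) holds with $\mathbb E\Delta_t^2+u$ in place of $9u$. Sum it over $t$, and use (6) and $K^2/(\eta T)\le u$. ∎

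### C.6 Proof of Corollary 1

Let $\epsilon\le1$. Set $R=\frac k2\log(3L_{\max})$ and $B=\log(4K\Gamma^2/\epsilon)$, and take

$$
a^*_{q,x}=\big(\mathrm{rk}_q(x)-k/2\big)\log(3L_{\max}),\qquad v_x^*=B\,(2\,\mathrm n(x)-\mathbf 1).
$$

Each $v_x^*$ minimizes the one-token loss over the cube. In any training sentence, the tokens with $\mathrm n(x)\ne\mathrm n(x^\circ)$ receive total attention at most $1/4$. The correct logit therefore exceeds every other logit by at least $B$, so $\mathrm{OPT}\le Ke^{-B}$. Theorem 2 gives $\bar{\mathcal E}_T\le\epsilon/2+13\Gamma^2u$. The second term is at most $\epsilon/2$ after polynomially many steps. ∎

## D Proof of Theorem 3

### D.1 Step 1: Cancelling the Marginals

Fix integers $d\ge2$ and $J\ge1$. Put

$$
s=(8d+1)d^2,\qquad G=2sd,\qquad\mathcal W=\{-J,\dots,J\}^s,\qquad\beta=\frac1{4|\mathcal W|}.
$$

Let $\mathrm{val}(j)=\beta d^{-|j|}$ for $j\ge0$, and $\mathrm{val}(j)=-\beta d^{-|j|}$ for $j<0$. For $w\in\mathcal W$, define

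$$
f(w)=\tanh\left(\frac{\sum_iG^{|w_i|}\,\mathrm{val}(w_i)}{\sum_iG^{|w_i|}}\right).
$$

**Lemma 5.** *There is a function $N:\mathcal W\to\{0,1,\dots,32d|\mathcal W|\}$ with $N(0)=1$ such that, for every set $I$ of at most $d$ coordinates and every assignment $\bar w$ to them,*

$$
\Big|\sum_{w:\,w_I=\bar w}N(w)f(w)\Big|\le d^{-J}.
$$

*Proof.* Call $\max_i|w_i|$ the *level* of $w$. Suppose $w$ has level $j\ge1$, attained by exactly one coordinate, whose sign is $\varepsilon$. That coordinate contributes $\varepsilon\beta(2s)^j$ to the numerator in $f$. The others contribute at most half as much in absolute value. The denominator lies in $[G^j,\frac54G^j]$. Since $\frac34z\le\tanh z\le z$ on $[0,1]$,

$$
\tfrac14\beta d^{-j}\le\varepsilon f(w)\le2\beta d^{-j}. \tag{7}
$$

Take the nodes $n_0=1$ and $n_i=(8d+1)i^2$ for $1\le i\le d$. Let $\gamma_i$ be the Lagrange coefficients for evaluation at zero, so that $g(0)=\sum_i\gamma_ig(n_i)$ whenever $\deg g\le d$. For $i\ge1$,

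$$
|\gamma_i|=\frac1{n_i-1}\prod_{\substack{1\le l\le d\\ l\ne i}}\frac{l^2}{|l^2-i^2|}=\frac1{n_i-1}\cdot\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le\frac1{4di^2}.
$$

Hence $\sum_{i\ge1}|\gamma_i|\le1/(2d)$. Since $\sum_i\gamma_i=1$, we also have $0<\gamma_0\le2$.

For signed measures on $\mathcal W$, write $\equiv$ for equality of all marginals on at most $d$ coordinates. We define $N$ level by level. After level $j$ we maintain a signed measure $\nu_j$, supported on level $j$, such that

$$
\nu_j\equiv Nf\cdot\mathbb 1\{\text{level}\le j\},\qquad\|\nu_j\|_1\le d^{-j}.
$$

Start with $N(0)=1$ and $\nu_0=f(0)\delta_0$.

Let $j\ge1$. For $w$ in the support of $\nu_{j-1}$, put $\varepsilon=-\operatorname{sign}\nu_{j-1}(w)$. Let $A_n(w)$ be the law of the point obtained by overwriting $n$ uniformly chosen distinct coordinates of $w$ with $\varepsilon j$. The chosen coordinates meet a set $I$ in a given subset of size $l$ with probability $(n)_l(s-n)_{|I|-l}/(s)_{|I|}$, in falling factorial notation. This is a polynomial in $n$ of degree $|I|$. Therefore $\delta_w=A_0(w)\equiv\sum_i\gamma_iA_{n_i}(w)$, and

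$$
\nu_{j-1}\equiv\mu+\mu',\qquad\mu=\gamma_0\sum_w\nu_{j-1}(w)A_1(w),\qquad\|\mu'\|_1\le d^{-j}/2,
$$

where $\mu'$ collects the terms with $i\ge1$. Both measures are supported on level $j$.

Each point in the support of $\mu$ has exactly one coordinate of modulus $j$. By the choice of $\varepsilon$ and (7), $\mu$ and $f$ have opposite signs there. Set $N=\lfloor|\mu|/|f|\rfloor$ at these points, and $N=0$ on the rest of level $j$. Since $|\mu|\le2d^{1-j}$, inequality (7) gives $N\le8d/\beta=32d|\mathcal W|$.

On level $j$ we now have $|\mu+Nf|\le2\beta d^{-j}$ pointwise, so this measure has total variation at most $d^{-j}/2$. Thus $\nu_j=\mu+\mu'+Nf\cdot\mathbb 1\{\text{level}=j\}$ satisfies the invariant. Taking $j=J$ proves the lemma. ∎

### D.2 Step 2: Hiding the Weights

**Lemma 6.** *There is an absolute constant $C_0\ge1$ such that the following holds with $\Omega=\exp\big((d\log(2J+1))^{C_0}\big)$. There are finite sets $\Sigma_1,\dots,\Sigma_M$ with $M>s$ and $\sum_i|\Sigma_i|\le\Omega$, maps $w_i:\Sigma_i\to\{-J,\dots,J\}$ for $i\le s$, and a set of conflicting pairs in each $\Sigma_i\times\Sigma_{i'}$ with $i<i'$, such that for uniform $\zeta\in\prod_i\Sigma_i$ the function*

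$$
F(\zeta)=\mathbb 1\{\zeta\text{ has no conflict}\}\,f\big(w_1(\zeta_1),\dots,w_s(\zeta_s)\big)
$$

*satisfies $\mathbb EF^2\ge1/\Omega$, and $|\mathbb E[F\mid\zeta_I]|\le d^{-J}$ whenever $|I|\le d$.*

*Proof.* **Sharing.** Encode the pairs $(w,l)\in\mathcal W\times\{1,\dots,32d|\mathcal W|\}$ injectively by $k=O(d^3\log(2J+1))$ bits, with a separate block for each $w_i$. Call a bit string *accepted* if it encodes a pair with $l\le N(w)$. Let $D=kd+1$, and let $\mathbb F$ be a prime field with $D<|\mathbb F|\le2D$. Let $Q$ be the multilinear polynomial over $\mathbb F$ that is $0$ on accepted strings and $1$ on all other bit strings.

There are $M=s+D$ parties. The first $s$ have states $w_i\in\{-J,\dots,J\}$. The others, called helpers, have states $Y_1,\dots,Y_D\in\mathbb F^k$. Call the states *valid* if two conditions hold:

1. There is a polynomial map $Y:\mathbb F\to\mathbb F^k$ of degree at most $d$ with $Y_h=Y(h)$ for all $h$.
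2. The string $Y(0)$ is accepted, and its $w$-part is $(w_1,\dots,w_s)$.

Condition 1 is a system of linear equations in the $Y_h$. Assume it holds, and let $\lambda_h$ be the Lagrange coefficients for evaluation at zero from the nodes $1,\dots,D$. For every polynomial $g$ of degree at most $k$, we have $\deg(g\circ Y)<D$, and so

$$
g(Y(0))=\sum_h\lambda_hg(Y_h).
$$

Apply this to each coordinate, to each coordinate's square minus itself, and to $Q$. Condition 2 then becomes a system of equations, each a sum of functions of single states. Altogether, validity is one equation

$$
\sum_{i=1}^M\varphi_i(\text{state}_i)=0
$$

in a group $H=\mathbb F^{O(kD)}$.

**Pairwise checks.** An element of $\Sigma_i$ is a state of party $i$ together with elements $(e_{ii'})_{i'\ne i}$ of $H$ that sum to $\varphi_i(\text{state}_i)$. Parties $i$ and $i'$ conflict if $e_{ii'}+e_{i'i}\ne0$. Each state has $|H|^{M-2}$ extensions to an element of $\Sigma_i$. Hence $\log\prod_i|\Sigma_i|$ is bounded by a polynomial in $d\log(2J+1)$.

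**Counting.** Fix $\zeta_I$ with $|I|\le d$. If it contains a conflict, then $\mathbb E[F\mid\zeta_I]=0$. Otherwise, choose states for the $M'=M-|I|$ other parties. In a conflict-free completion, their entries toward $I$ are forced. Their remaining entries form an antisymmetric array with prescribed row sums, whose total is $\sum_{i=1}^M\varphi_i(\text{state}_i)$.

Such an array exists exactly when this total is zero, that is, when the states are valid. There are then $|H|^{\binom{M'-1}2}$ arrays, because the entries outside a spanning tree are free and determine the rest.

Suppose $I$ contains $t\le d$ helpers. For each value of $Y(0)$, exactly $|\mathbb F|^{k(d-t)}$ maps $Y$ agree with them. Each $w$ consistent with $\zeta_I$ therefore has exactly $C\cdot N(w)$ conflict-free completions, where

$$
C=|\mathbb F|^{k(d-t)}|H|^{\binom{M'-1}2}.
$$

The total number of completions is at least $|\mathbb F|^{k(D-t)}|H|^{M'(M-2)}\ge C$. Lemma 5 now gives $|\mathbb E[F\mid\zeta_I]|\le d^{-J}$.

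Finally, $N(0)=1$ implies $\mathbb EF^2\ge\tanh^2(\beta)/\prod_i|\Sigma_i|$. Both bounds involving $\Omega$ follow when $C_0$ is large enough. ∎

### D.3 Step 3: The Teachers

Set $c=1/(2C_0)$, $d=\lceil R/\log K\rceil\ge18$ and $J=\lfloor R/(10\log d)\rfloor$. Then $G\le d^5$. For large $K$ and all $R$ in the stated range,

$$
J\log G\le R/2,\qquad d^{-J}\le de^{-R/10}\le e^{-R/11},\qquad M\le\Omega\le K^{1/20}.
$$

Choose a prime $n\in[K^{1/4},2K^{1/4}]$.

**Sentences.** The vocabulary contains a *single token* $(i,j,\zeta)$ for each $i\le M$, $j\in\mathbb F_n$ and $\zeta\in\Sigma_i$. It also contains a *pair token* for each pair of single tokens, and one query token. This requires $O(K^{3/5})$ tokens, and we add unused tokens to reach $K$.

To sample from $\mathcal D$, draw all $\zeta_{i,j}\in\Sigma_i$ independently and uniformly. List the single tokens $(i,j,\zeta_{i,j})$, then all their pair tokens, then the query. The length is at most $K$.

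**Values.** Fix $\chi\in\{\pm1\}^K$ with zero sum. A single token $(i,j,\zeta)$ with $i\le s$ has value $\mathrm{val}(w_i(\zeta))\,\chi$. All other tokens have value zero.

**Scores.** There is one teacher for each polynomial $\sigma$ of degree at most $d$ over $\mathbb F_n$. This gives $n^{d+1}\ge e^{R/4}$ teachers. Call $(i,j,\zeta)$ *selected* if $j=\sigma(i)$. Teacher $\sigma$ assigns

- score $R$ to each pair token made of two conflicting selected tokens;
- score $|w_i(\zeta)|\log G$ to each selected token with $i\le s$;
- score $-R$ to every other token.

The teacher's logits have the form $z(X)\chi$ for a scalar $z(X)$. Its next-token law is therefore

$$
P_\sigma(y\mid X)=\frac{1+\chi_y\,g_\sigma(X)}K,\qquad g_\sigma=\tanh z.
$$

Let $F_\sigma(X)=F(\zeta_{1,\sigma(1)},\dots,\zeta_{M,\sigma(M)})$. If the selected tokens contain a conflict, then $F_\sigma=0$ and $|z|\le Ke^{-R/2}$. Otherwise, $z$ is within $2Ke^{-R}$ of the weighted average that defines $f$. In both cases $|g_\sigma-F_\sigma|\le e^{-R/4}$.

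Distinct polynomials $\sigma,\sigma'$ agree on a set $I\subseteq\{1,\dots,M\}$ of size at most $d$. Given the shared variables, $F_\sigma$ and $F_{\sigma'}$ are independent. So $|\mathbb EF_\sigma F_{\sigma'}|\le d^{-2J}$ by Lemma 6. With $\tau=e^{-R/15}$ and $K$ large, we obtain

$$
|\mathbb Eg_\sigma g_{\sigma'}|\le e^{-2R/11}+2e^{-R/4}\le\tau^2/2,\qquad\mathbb Eg_\sigma^2\ge K^{-1/20}-2e^{-R/4}. \tag{8}
$$

### D.4 Proof of Theorem 3

Say that a function $h(X)\in[-1,1]$ *detects* $\sigma$ if $|\mathbb Ehg_\sigma|>\tau$. Suppose $h$ detects $l$ teachers. With suitable signs, the Cauchy–Schwarz inequality and (8) give

$$
l^2\tau^2\le\mathbb E\Big(\sum_\sigma\pm g_\sigma\Big)^2\le l+l^2\tau^2/2,
$$

where the sum is over the detected teachers. Hence $l\le2/\tau^2$.

Let $\mathbb E_0$ denote expectation when $X\sim\mathcal D$ and $y$ is independent and uniform. For a query $\psi$,

$$
\mathbb E_\sigma\psi-\mathbb E_0\psi=\mathbb E\,\bar\psi g_\sigma,\qquad\bar\psi(X)=\frac1K\sum_y\chi_y\psi(X,y)\in[-1,1].
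$$

The oracle answers $\mathbb E_0\psi$ whenever this is within tolerance, and answers exactly otherwise.

Fix the algorithm's random choices and run it with the answers $\mathbb E_0\psi$. This determines at most $e^{R/15}$ queries and a predictor $\hat P$. Put $\hat h(X)=\sum_y\chi_y\hat P(y\mid X)$. The fraction of teachers detected by $\hat h$ or by one of the functions $\bar\psi$ is at most

$$
(e^{R/15}+1)\cdot2\tau^{-2}\cdot e^{-R/4}\le4e^{-R/20}.
$$

For every other teacher, the actual run is this same run. By Pinsker's inequality and (8), its excess loss is at least

$$
\tfrac12\mathbb E(\hat h-g_\sigma)^2\ge\tfrac12\big(K^{-1/20}-2e^{-R/4}-2\tau\big)>K^{-1/10}
$$

for large $K$. Averaging over the algorithm's random choices completes the proof. ∎

## E Proof of Theorem 4

Let $\theta^*$ be the teacher. Let $\delta$ be the largest value of $\|z_\theta(X)-z_{\theta^*}(X)\|_\circ$ over sentences of length at most three. Taylor's theorem at $z_{\theta^*}(X)$ and Lemma 1(b) give

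$$
\delta^2\le2Ke^{2B}\,\mathcal E_{\mathcal D}(\theta)/\pi_3. \tag{9}
$$

Fix $X=[x_1,\dots,x_n,q]$ with $n\ge3$. For $S\subseteq\{1,\dots,n\}$, let $X_S$ consist of the positions in $S$ followed by $q$. Define

$$
U(S)=Z_\theta(X_S)\,Z_{\theta^*}(X_S)\,\big(z_\theta(X_S)-z_{\theta^*}(X_S)\big).
$$

For each model, both $Z$ and $Zz$ are affine in the indicator vector of $S$. So $U$ is a polynomial of degree at most two in that vector. Every such polynomial satisfies

$$
U(\{1,\dots,n\})=\sum_{i<j}U(\{i,j\})-(n-2)\sum_iU(\{i\})+\binom{n-1}2U(\emptyset),
$$

as one checks on the multilinear monomials of degree zero, one and two.

On a sentence of length $L$, the product $Z_\theta Z_{\theta^*}$ lies in $[L^2/\Gamma,L^2\Gamma]$. Hence $\|U(S)\|_\circ\le(|S|+1)^2\Gamma\delta$ for $|S|\le2$. The identity then gives $\|U(\{1,\dots,n\})\|_\circ\le9n^2\Gamma\delta$. Dividing by $Z_\theta(X)Z_{\theta^*}(X)\ge n^2/\Gamma$, we get

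$$
\|z_\theta(X)-z_{\theta^*}(X)\|_\circ\le9\Gamma^2\delta.
$$

This also holds for shorter sentences, by the definition of $\delta$. Lemma 1(a) gives $\mathcal E(\theta;X)\le81\Gamma^4\delta^2$, and (9) completes the proof. ∎
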